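# Why remove the smallest cell first? Localization and smoothness in Voronoi lifting

Claude

*Autonomous unpublished manuscript*

**Summary.** Lifting one coefficient at a time repeatedly removes the site with the smallest Voronoi cell, and calls the volume of that cell a scale. We ask what this rule achieves, for natural neighbour prediction in a compact convex region of any dimension $d$. For every design, the scaling functions that remain when $r$ sites are left approximate functions of Hölder smoothness $\nu\le2$ at the sites with error $O(r^{-\nu/d})$; for $\nu>1$ the gradient must vanish on the boundary. At scales above the fill distance of the design, all cells are uniformly round, the basis functions decay exponentially and the wavelets satisfy the upper Riesz inequality. Down to the fill distance, the scaling functions obey a Hölder condition, relative to the local spacing of the surviving sites, whose exponent and constant do not depend on the design. For general removal orders no such exponent exists, even on square grids. The proofs use a random tree that is hidden in the prediction weights.

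*Keywords*: Coupling; Irregular subdivision; Lifting; Natural neighbour interpolation; Thinning

## 1. Introduction

### 1.1. Background

Jansen *et al.* (2009) used the lifting scheme of Sweldens (1998) to build a wavelet transform for scattered data. In the Voronoi version of their method, each stage has three parts.

(a) The site with the smallest Voronoi cell is removed. The volume $\alpha$ of this cell is recorded as the *scale* of the new wavelet.

(b) The value at that site is predicted from its neighbours, e.g. with the natural neighbour weights of Sibson (1980, 1981).

(c) The neighbouring values are updated so that the wavelet has integral 0.

Rule (a) looks like a convenient way of deciding what to do next, and later variants such as those of Nunes *et al.* (2006) and Cao *et al.* (2024) retain it. Yet it inspects only a volume. A small cell can be a long needle, and a long chain of removals might carry information far away or open a large hole. It is therefore not clear that a wavelet of scale $\alpha$ has anything to do with the length $\alpha^{1/d}$.

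Jansen *et al.* (2009), section 5, obtained stability bounds for a single stage by *assuming* a lower bound on the angles of every intermediate triangulation. They doubted whether the convergence of the refinement process could be analysed. Our question is how much regularity rule (a) *produces*.

### 1.2. Main contributions

We treat natural neighbour prediction in a compact convex region $\Omega\subset\mathbb R^d$. Let $h$ be the fill distance, i.e. the greatest distance from a point of $\Omega$ to the design. Our constants do not depend on the number or the positions of the sites.

(a) *Scale measures length* (theorem 1). For every design, the weight of any site is moved a mean distance of at most $C\alpha^{1/d}$ by the time that scale $\alpha$ is reached. Functions of smoothness $\nu\le2$, with gradient vanishing on $\partial\Omega$ if $\nu>1$, are approximated at the sites to order $\alpha^{\nu/d}$.

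(b) *The tessellation regularizes itself* (corollary 1). Once $\alpha^{1/d}\ge h$, all cells have inradius and diameter comparable with $\alpha^{1/d}$.

(c) *The scaling functions are Hölder continuous down to distance $h$* (theorem 2), relative to the local spacing of the surviving sites and with one exponent for all designs. This fails for general removal orders (proposition 3).

(d) *Reconstruction is stable* (theorem 3). The wavelets for which $\alpha^{1/d}$ is at least a fixed multiple of $h$ satisfy the upper Riesz inequality, over all their scales at once. For quasi-uniform designs this covers every wavelet.

### 1.3. Related work

Regularity of irregular subdivision on the line was studied by Daubechies, Guskov and Sweldens (1999, 2001), using divided differences. Daubechies, Guskov, Schröder and Sweldens (1999) reviewed the bivariate case. Stable multivariate wavelets are available when a mesh is refined uniformly (Dahmen and Stevenson, 1999). Here the tessellations are not nested and the weights change at every step. We know of no earlier localization, smoothness or multilevel stability theorem for this scheme with $d\ge2$.

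The closest work in spirit is that of Auscher and Hytönen (2013); see also Hytönen and Tapiola (2014). They constructed Hölder continuous splines on general metric spaces by averaging indicators of random dyadic cubes, and we borrow the idea of reading a scaling function as a probability. Their point sets are separated nets, and their randomization is designed to give smoothness. In our problem both are dictated by the algorithm. Sites can be arbitrarily close together, and there is no given bound on the number of steps within one doubling of scale. Our proof of smoothness is a coupling argument, and proposition 2 is a random tree embedding in the sense of Bartal (1996).

Thinning of scattered data by distance-based criteria was studied by Floater and Iske (1998). Nested subsets with nearly optimal covering radius are classically obtained by farthest point insertion (Gonzalez, 1985). We show that deletion by smallest volume also yields them.

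Our main limitation is that we analyse the scaling functions and wavelets, and not their duals. We prove no lower Riesz inequality and no risk bound for thresholding.

### 1.4. Transect example

Suppose that sites lie at spacing $\varepsilon$ along parallel lines a distance $H\gg\varepsilon$ apart, an idealization of the krill survey in Jansen *et al.* (2009). The Delaunay angles are of order $\varepsilon/H$, so bounds that depend on them say little. Theorem 1 applies at every stage, with constants that are free of $H/\varepsilon$. By the time that the scale is of order $H^2$, every needle has gone, however the ties are broken.

### 1.5. Structure of the paper

Section 2 defines the transform and its random tree. Section 3 treats localization, Section 4 smoothness and Section 5 stability. Section 6 gives two counterexamples and Section 7 concludes.

## 2. Voronoi lifting and its random tree

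### 2.1. The transform

Let $\Omega\subset\mathbb R^d$ be compact and convex, and let $\kappa>0$ be the ratio of its inradius to its diameter. Balls $B(x,R)$ are closed and $|\cdot|$ denotes length or volume. Shrinking $\Omega$ towards $x$ shows that

$$
\Omega\cap B(x,R)\ \text{contains a ball of radius }\kappa R\qquad(x\in\Omega,\ R\le\operatorname{diam}\Omega).\tag{1}
$$

The letters $C$ and $c$ denote positive constants that depend only on $d$ and $\kappa$, and on parameters $\nu$ and $K$ where these occur. Numbered constants depend only on $d$ and $\kappa$.

A *design* is a set of $n$ distinct sites in $\Omega$. Label them so that $t_n$ is removed first, then $t_{n-1}$, and so on, and put $S_r=\{t_1,\dots,t_r\}$. Let $V_{rj}\subset\Omega$ be the closed Voronoi cell of $t_j$ with respect to $S_r$. Write

$$
A_r=V_{rr},\qquad\alpha_r=|A_r|,\qquad\ell_r=\alpha_r^{1/d},\qquad\rho_r=\max_{x\in\Omega}\operatorname{dist}(x,S_r),\qquad h=\rho_n,
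$$

and let $w_r\le C\ell_r$ be the inradius of $A_r$. Except in proposition 3(a), we assume the *smallest first rule*

$$
\alpha_r\le|V_{rj}|\qquad(j\le r),\tag{2}
$$

with ties broken arbitrarily. Cells grow when sites are removed, so $\alpha_n\le\dots\le\alpha_1$. Also $\alpha_r\le|\Omega|/r$.

The natural neighbour weights are $a_{rj}=|A_r\cap V_{r-1,j}|/\alpha_r$ for $j<r$, so that

$$
|V_{r-1,j}|=|V_{rj}|+a_{rj}\alpha_r.\tag{3}
$$

Let $\phi_{nj}$ be the indicator of $V_{nj}$, with each shared boundary point assigned to one cell. The remaining scaling functions are defined by

$$
\phi_{r-1,j}=\phi_{rj}+a_{rj}\phi_{rr}.\tag{4}
$$

By equation (3), $\int\phi_{rj}=|V_{rj}|$. Thus rule (2) is the smallest integral rule of Jansen *et al.* (2009), and $\alpha_r$ is their scale.

Let $J_r$ be the set of $j<r$ for which $V_{rj}$ meets $A_r$. If $a_{rj}>0$ then $j\in J_r$, because a segment from a point of $A_r\cap V_{r-1,j}$ to $t_j$ stays in $V_{r-1,j}$ and meets the bisector of $t_r$ and $t_j$. Clearly

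$$
|t_j-t_r|\le2\rho_r\qquad(j\in J_r).\tag{5}
$$

For $r\ge2$ the wavelet is

$$
\psi_r=\phi_{rr}-\sum_{j\in J_r}b_{rj}\phi_{r-1,j},\qquad\text{where } b_{rj}\ge0\text{ and }\sum_{j\in J_r}b_{rj}|V_{r-1,j}|=\alpha_r.\tag{6}
$$

Any such update weights are allowed, including the minimum norm weights of Jansen *et al.* (2009). We have $\int\psi_r=0$ and, by rule (2), $\sum_jb_{rj}\le1$.

For a function $f$ on the sites, the prediction residuals are $e_r(f)=f(t_r)-\sum_ja_{rj}f(t_j)$. Equation (4) telescopes to give

$$
f(t_i)-\sum_{j\le r}f(t_j)\phi_{rj}(t_i)=\sum_{m>r}e_m(f)\,\phi_{mm}(t_i).\tag{7}
$$

### 2.2. Scaling functions as probabilities

Independently for each $r\ge2$, draw $U_r$ uniformly from $A_r$ and let $t_{p(r)}$ be the site of $S_{r-1}$ nearest to $U_r$. Then $P\{p(r)=j\}=a_{rj}$. Put $p(1)=1$. Joining each $r\ge2$ to its *parent* $p(r)$ gives a random tree with root 1.

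Write $\xi_r=t_{p(r)}-t_r$ for the step from $t_r$. Let $\mathcal L_i=\{i,p(i),p(p(i)),\dots\}$ be the *line* of $i$, and let $\pi_r(i)$ be its largest member that does not exceed $r$.

The variable $\pi_r(i)$ depends only on the parents of indices above $r$. Moreover $\pi_{r-1}(i)=j$ precisely when either $\pi_r(i)=j$, or $\pi_r(i)=r$ and $p(r)=j$. Comparison with equation (4) gives

$$
\phi_{rj}(x)=P\{\pi_r(i)=j\}\qquad\text{whenever }\phi_{ni}(x)=1.\tag{8}
$$

In particular $\phi_{mm}(t_i)=P(m\in\mathcal L_i)$, and the event $\{m\in\mathcal L_i\}$ is independent of $\xi_m$.

### 2.3. The size of one step

A step is controlled by the width of the removed cell, however long that cell is. The second inequality below replaces Sibson's identity $E\xi_r=0$, which can fail when the cell meets $\partial\Omega$.

*Lemma 1.* For $r\ge2$,

$$
E|\xi_r|^2\le Cw_r^2,\qquad\operatorname{dist}(t_r,\partial\Omega)\,|E\xi_r|\le Cw_r^2.
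$$

*Proof.* Take $t_r$ as the origin and put $g(x)=\min_{j<r}(\frac12|t_j|^2-x\cdot t_j)$. Then $A_r=\{x\in\Omega:g(x)\ge0\}$ and $\xi_r=-\nabla g(U_r)$ almost surely.

For $x\in A_r$ and any vector $v$,

$$
\tfrac12|t_j|^2-(\tfrac12x+v)\cdot t_j\ \ge\ \tfrac12g(x)+\tfrac14|t_j|^2-v\cdot t_j\ \ge\ \tfrac12g(x)-|v|^2.
$$

Hence $A_r$ contains $\Omega\cap B[x/2,\{g(x)/2\}^{1/2}]$. Since $x/2\in\Omega$ and $2g(x)\le(\operatorname{diam}\Omega)^2$, property (1) gives $g\le2w_r^2/\kappa^2$ on $A_r$.

On each linear piece of $g$ we have $\frac12|\nabla g|^2=g-x\cdot\nabla g$. With $\mathbf n$ the outward normal, the divergence theorem gives

$$
\tfrac12\int_{A_r}|\nabla g|^2+\int_{\partial A_r}g\;x\cdot\mathbf n=(d+1)\int_{A_r}g\le Cw_r^2\alpha_r.
$$

On $\partial A_r\setminus\partial\Omega$ we have $g=0$. Almost everywhere on the rest of $\partial A_r$ we have $g\ge0$ and $x\cdot\mathbf n\ge\operatorname{dist}(0,\partial\Omega)$. Both terms on the left are therefore non-negative. The first gives the first claim. The second gives the second claim, because $\alpha_rE\xi_r=-\int_{\partial A_r}g\,\mathbf n$. ∎

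## 3. Localization for arbitrary designs

### 3.1. How far can a line travel?

The following estimate is where the smallest first rule does its work.

*Proposition 1.* For every design, every $i$, every $\lambda>0$ and $0<\nu\le2$,

$$
\sum_{m\ge2:\ \ell_m\le\lambda}\phi_{mm}(t_i)\,w_m^\nu\le C\lambda^\nu,\qquad E\sum_{m\in\mathcal L_i:\ \ell_m\le\lambda}|\xi_m|^\nu\le C\lambda^\nu.\tag{9}
$$

*Proof.* The second bound follows from the first, by lemma 1 and the independence that was noted after equation (8).

Define the *octaves* $\mathcal O_k=\{m\ge2:2^k\le\alpha_m<2^{k+1}\}$ for $k\in\mathbb Z$. Each is an interval of indices. Fix a non-empty octave $\mathcal O=\mathcal O_k$, and put $u=2^{k/d}$ and $m^*=\max\mathcal O$. For $i\in\mathcal O$, let $Z_0=i$ and $Z_{s+1}=p(Z_s)$. It suffices to prove that

$$
\sum_{s\ge0}E(w_{Z_s}^\nu;\,Z_s\in\mathcal O)\le Cu^\nu.\tag{10}
$$

Indeed, we can then apply this bound where a line first enters each octave, and sum the geometric series over those $k$ with $2^{k/d}\le\lambda$.

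*No single site is likely after many steps.* For $j\in\mathcal O$, equation (3) and rule (2) give

$$
\sum_{m\in\mathcal O,\ m>j}\alpha_ma_{mj}=\alpha_j-|V_{m^*j}|\le\alpha_j-2^k\le\alpha_j/2.
$$

So the transition matrix, restricted to $\mathcal O$, at least halves each entry of the row vector $(\alpha_m)$. Iterating,

$$
P(Z_s=j)\le2^{-s}\alpha_j/\alpha_i\le2^{1-s}\qquad(j\in\mathcal O).\tag{11}
$$

*There are few wide cells nearby.* Put $R=2^{s/(2d)}$ and $\varepsilon=R^{-1/d}$. Let $W$ be the set of $j\in\mathcal O$ with $w_j\ge\varepsilon u$ and $|t_j-t_i|\le Ru$. The cone joining an equatorial disc of an inscribed ball to a farthest point of $A_j$ shows that $\alpha_j\ge cw_j^{d-1}\operatorname{diam}A_j$. For $j\in W$ it follows that $\operatorname{diam}A_j\le C\varepsilon^{1-d}u\le CRu$.

The cells $V_{m^*j}\subset A_j$, for $j\in W$, thus lie in $B(t_i,CRu)$. They have disjoint interiors and volumes at least $u^d$. So $W$ has at most $CR^d=C2^{s/2}$ members, and inequality (11) gives $P(Z_s\in W)\le C2^{-s/2}$.

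*Distant sites are unlikely.* If $Z_s\in\mathcal O$, all earlier steps started in $\mathcal O$. Each such step has conditional mean length at most $Cu$, by lemma 1. By Markov's inequality,

$$
P(Z_s\in\mathcal O,\ |t_{Z_s}-t_i|>Ru)\le Cs/R.
$$

In the remaining case $w_{Z_s}<\varepsilon u$. As $w_j\le Cu$ throughout $\mathcal O$, the $s$th term in inequality (10) is at most

$$
Cu^\nu\{2^{-s/2}+s2^{-s/(2d)}+2^{-s\nu/(2d^2)}\},
$$

which is summable. ∎

### 3.2. Localization and approximation

For $0<\nu\le1$, let $\mathcal H^\nu(L)$ be the class of functions on $\Omega$ with $|f(x)-f(y)|\le L|x-y|^\nu$. For $1<\nu\le2$, let it be the class of continuously differentiable functions with $|\nabla f(x)-\nabla f(y)|\le L|x-y|^{\nu-1}$ and $\nabla f=0$ on $\partial\Omega$.

*Theorem 1.* For every design and every stage $r$, the following statements hold.

(a) For every site $t_i$, $\ \sum_{j\le r}\phi_{rj}(t_i)|t_j-t_i|\le C\ell_r$. Consequently $\rho_r\le h+C\ell_r$.

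(b) For every $x\in\Omega$ and $j\le r$, $\ 0\le\phi_{rj}(x)\le C\exp\{-c|x-t_j|/(h+\ell_r)\}$.

(c) If $f\in\mathcal H^\nu(L)$ with $0<\nu\le2$, then

$$
\max_i\Big|f(t_i)-\sum_{j\le r}f(t_j)\phi_{rj}(t_i)\Big|\le CL\ell_r^\nu\le CL(|\Omega|/r)^{\nu/d}.
$$

*Proof.* Let $D_i=\sum_{m\in\mathcal L_i,\,m>r}|\xi_m|$. Then $|t_{\pi_r(i)}-t_i|\le D_i$, and $ED_i\le C\ell_r$ by proposition 1. With equation (8), this proves part (a).

For part (b), inequality (5) shows that each term of $D_i$ is at most $2\rho_r$. Choose $b=C(h+\ell_r)$ to exceed both $2\rho_r$ and $\max_iED_i$. The partial sums of $D_i$ pass $2b$ with probability at most $\frac12$, and when they first do so they are at most $3b$. The Markov property and induction give $P(D_i>3kb)\le2^{-k}$ for all $i$ and all integers $k\ge0$. If $\phi_{ni}(x)=1$ then $\phi_{rj}(x)\le P(D_i\ge|x-t_j|-h)$, and part (b) follows.

For part (c), by equation (7) and proposition 1 it is enough to show that $|e_m(f)|\le CLw_m^\nu$. We have $e_m(f)=f(t_m)-Ef(t_m+\xi_m)$, so for $\nu\le1$ this follows from lemma 1. For $\nu>1$ the Taylor remainder contributes at most $LE|\xi_m|^\nu\le CLw_m^\nu$. With $\delta=\operatorname{dist}(t_m,\partial\Omega)$, the linear term contributes at most

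$$
L\delta^{\nu-1}|E\xi_m|=L(\delta|E\xi_m|)^{\nu-1}|E\xi_m|^{2-\nu}\le CLw_m^\nu.\qquad∎
$$

### 3.3. Consequences for the tessellation and for regression

*Corollary 1.* Let $K\ge1$ and suppose that $\ell_r\ge h/K$. Then every cell $V_{rj}$ lies in $B(t_j,C\ell_r)$ and contains a ball of radius $c\ell_r$. Further, $c|\Omega|/r\le\alpha_r\le|\Omega|/r$, the set $J_r$ has at most $C$ members and

$$
\#\{S_r\cap B(z,R)\}\le C(1+R/\ell_r)^d\qquad\text{for all }z\text{ and }R.\tag{12}
$$

*Proof.* Theorem 1(a) gives $\rho_r\le C\ell_r$. This is the first inclusion, and it implies that $|\Omega|\le Cr\alpha_r$. Each cell has volume at least $\ell_r^d$, so comparison of volumes gives inequality (12). Together with inequality (5), this bounds the size of $J_r$. Finally, the volume of a convex body is at most its inradius times its surface area, and here the surface area is at most $C\ell_r^{d-1}$. ∎

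*Remark 1.* Any $r$ sites of the design have covering radius at least $\max\{h,c(|\Omega|/r)^{1/d}\}$. So $\rho_r$ is within a constant factor of the best possible value, for all $r$ simultaneously.

*Remark 2.* Call stage $r$ *resolved* if $\ell_r\ge h$. Since $|\Omega|\le Cr(h+\ell_r)^d$, all stages with $r\le c|\Omega|/h^d$ are resolved. Call a design *$K$-quasi-uniform* if its sites are at least $h/K$ apart. By property (1), such a design has $\ell_n\ge ch/K$, so corollary 1 applies at every stage.

*Corollary 2.* Let $y_i=f(t_i)+\varepsilon_i$, where $f\in\mathcal H^\nu(L)$, $0<\nu\le2$ and the errors are uncorrelated with mean 0 and variance $\sigma^2$. Let $\hat f$ be the least squares fit on $1,\psi_2,\dots,\psi_r$. For every design,

$$
n^{-1}\sum_iE\{\hat f(t_i)-f(t_i)\}^2\le CL^2(|\Omega|/r)^{2\nu/d}+\sigma^2r/n.
$$

*Proof.* By equations (4) and (6), the regressors have the same span as $\phi_{r1},\dots,\phi_{rr}$. Theorem 1(c) bounds the bias of the projection, and the variance term is $\sigma^2r/n$. ∎

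Taking $r$ of order $n^{d/(2\nu+d)}$ gives the classical rate $n^{-2\nu/(2\nu+d)}$ of Stone (1982), uniformly over designs.

## 4. Smoothness

### 4.1. Two properties of a step at a resolved stage

Fix $C_1\ge1$ such that $\rho_r\le C_1\ell_r$ at all resolved stages. We first show that a site with a close neighbour tends to make a short step.

*Lemma 2.* If $r$ is resolved and $k<r$, then $E|\xi_r|\le C_2|t_k-t_r|$.

*Proof.* Take $t_r$ as the origin and put $\delta=|t_k|$. If $\delta>\ell_r$, use inequality (5). Otherwise, every $x\in A_r\cap V_{r-1,j}$ satisfies

$$
0\le|x-t_j|^2-|x|^2\le|x-t_k|^2-|x|^2\le(1+2C_1)\ell_r\delta.
$$

So this set lies both in a slab of width $C\ell_r\delta/|t_j|$ and in $B(0,C_1\ell_r)$. Hence $a_{rj}|t_j|\le C\delta$. Now sum over the boundedly many $j\in J_r$. ∎

Next, a step has a definite chance of almost staying inside any ball that contains another site.

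*Lemma 3.* Let $r$ be resolved and $z\in\Omega$. Suppose that $B(z,R)$ contains $t_r$ and a site of $S_{r-1}$. Then, for $0<\varepsilon\le\ell_r$,

$$
P(|t_{p(r)}-z|\le R+\varepsilon)\ge\{\varepsilon/(4C_1\ell_r)\}^d.
$$

*Proof.* Put $F(x)=|x-z|+\operatorname{dist}(x,S_{r-1})$, so that $|t_{p(r)}-z|\le F(U_r)$. There is a point $y\in A_r$ with $F(y)\le R$. If $z\in A_r$, take $y=z$. Otherwise let $y$ be the point at which the segment from $t_r$ to $z$ leaves $A_r$. There $\operatorname{dist}(y,S_{r-1})=|y-t_r|$, so $F(y)=|z-t_r|\le R$.

Shrink $A_r$ towards $y$ by the factor $\varepsilon/(4C_1\ell_r)$. The resulting set lies in $A_r\cap B(y,\varepsilon/2)$, where $F\le R+\varepsilon$. It contains $U_r$ with the stated probability. ∎

### 4.2. Two walkers

Place walkers at indices $i$ and $j$. While they are apart, a *move* replaces the larger index by its parent. The *stage* is the larger index, and the *gap* is the distance between the two sites. The process stops when the walkers meet. Each move reveals a new parent, so this is a Markov chain. The indices that are vacated form the symmetric difference $\mathcal L_i\triangle\mathcal L_j$, and the moves trace the path from $i$ to $j$ in the tree.

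*Lemma 4.* For each $M\ge1$ there are an integer $N$ and a number $\gamma>0$, depending only on $M$, $d$ and $\kappa$, with the following property. Starting at a resolved stage $r$ with gap at most $M\ell_r$, the walkers meet within $N$ moves with probability at least $\gamma$.

*Proof.* The idea is to confine the walkers to a region in which they run out of sites.

By inequality (12), there is an integer $N_1$ such that, at any resolved stage $m$, a ball of radius $(M+1)\ell_m$ contains at most $N_1$ sites of $S_m$. Put

$$
\Lambda=2(M+1)(1+2C_2)^{N_1}.
$$

Call a move at stage $m$ *early* if $\ell_m\le\Lambda\ell_r$, and *late* otherwise. Early moves precede late moves. The $s$th early move is *good* if it lands in $B\{t_r,(M+s/N_1)\ell_r\}$. A late move is *good* if its length is at most $2C_2$ times the current gap.

Given any past in which all moves were good, the next move is good with probability at least

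$$
\gamma_0=\min\{\tfrac12,(4C_1\Lambda N_1)^{-d}\}.
$$

For an early move this is lemma 3 with $\varepsilon=\ell_r/N_1$. For a late move it follows from lemma 2 and Markov's inequality.

Consider an initial run of good moves. Any $N_1$ successive moves involve at least $N_1+1$ distinct sites. If the run contained $N_1$ early moves, that many sites of $S_r$ would lie in $B\{t_r,(M+1)\ell_r\}$, which is impossible. So it contains fewer, and after them the gap is at most $2(M+1)\ell_r$.

Suppose that the first late move is at stage $m$. Each good late move multiplies the diameter of the set of sites occupied from that stage onwards by at most $1+2C_2$. Thus $N_1$ such moves would place $N_1+1$ sites of $S_m$ in a set of diameter at most $\Lambda\ell_r<\ell_m$. This is also impossible.

Hence the run has fewer than $2N_1$ moves. With probability at least $\gamma_0^{2N_1}$, every move that is made among the first $2N_1$ is good. On that event the process must have stopped. ∎

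For $0<\nu\le1$, let a move along $\xi_m$ have *cost* $|\xi_m|^\nu$. The total cost is

$$
T_\nu(i,j)=\sum_{m\in\mathcal L_i\triangle\mathcal L_j}|\xi_m|^\nu.
$$

*Proposition 2.* There is an exponent $\beta\in(0,1)$, depending only on $d$ and $\kappa$, such that for every design, all $i$ and $j$ and $0<\nu\le\beta$,

$$
E\,T_\nu(i,j)\le C(|t_i-t_j|+h)^\nu.
$$

*Proof.* To *advance to $\lambda$* means to make moves until the walkers have met or the stage $m$ has $\ell_m>\lambda$. By proposition 1, from any starting position this has mean cost at most $C\lambda^\nu$. By the same proposition with exponent 1, it adds at most $C_3\lambda$ to the mean gap.

First advance to $h$. All subsequent stages are resolved, and the gap $G_0$ at this point satisfies $EG_0\le|t_i-t_j|+C_3h$.

Take $N$ and $\gamma$ from lemma 4 with $M=2(1+C_3)$, and divide the remaining moves into rounds. A round that starts with gap $G>0$ consists of advancing to $G$ and then making $N$ more moves, or fewer if the walkers meet. Let $G'$ be the gap at its end. Conditionally on the start of the round, we have three bounds.

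(a) $EG'\le C_4G$, where $C_4=(1+C_3)(1+C_2)^N$. This holds because, by lemma 2, each of the last $N$ moves multiplies the mean gap by at most $1+C_2$.

(b) The mean cost of the round is at most $CG^\nu$. For the last $N$ moves, this follows from lemma 2 and Jensen's inequality.

(c) $P(G'=0)\ge\gamma/2$. With probability at least $\frac12$ the gap after the advance is at most $MG$, and then either the walkers have met or lemma 4 applies.

By Hölder's inequality,

$$
E(G')^\nu\le(EG')^\nu P(G'>0)^{1-\nu}\le C_4^\nu(1-\gamma/2)^{1-\nu}G^\nu.
$$

Choose $\beta\in(0,1)$ so small that $\zeta=C_4^\beta(1-\gamma/2)^{1-\beta}<1$. For $\nu\le\beta$, the gap $G_s$ after $s$ rounds satisfies $EG_s^\nu\le\zeta^sEG_0^\nu$. Summing the bounds (b) gives

$$
ET_\nu(i,j)\le Ch^\nu+C(1-\zeta)^{-1}(EG_0)^\nu.\qquad∎
$$

### 4.3. Hölder continuity and convergence

For $r\ge2$, let $q_r(x)$ be the distance from $x$ to the second-nearest site of $S_r$.

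*Theorem 2.* For every design, every $r\ge2$ and all $x,y\in\Omega$,

$$
\sum_{j\le r}|\phi_{rj}(x)-\phi_{rj}(y)|\le C\left\{\frac{|x-y|+h}{q_r(x)}\right\}^\beta.\tag{13}
$$

*Proof.* The left-hand side is at most 2, so we may assume that $q_r(x)>2h$. Let $\phi_{ni}(x)=\phi_{nk}(y)=1$. By equation (8), the left-hand side is at most $2P\{\pi_r(i)\ne\pi_r(k)\}$.

If these two indices differ, both lie on the path from $i$ to $k$, and one of their sites is at distance at least $q_r(x)$ from $x$. The path then has length at least $q_r(x)-h\ge q_r(x)/2$. Since $s\mapsto s^\beta$ is subadditive, $T_\beta(i,k)\ge\{q_r(x)/2\}^\beta$. Apply Markov's inequality and proposition 2, noting that $|t_i-t_k|\le|x-y|+2h$. ∎

*Remark 3.* Some measure of local spacing must appear in inequality (13), since $\phi_{rj}$ is 1 at $t_j$ and 0 at every other site of $S_r$. For most $x$, however, $q_r(x)$ is at least of order $\ell_r$. The set on which $q_r(x)<\varepsilon\ell_r$ is covered by $r$ balls of radius $\varepsilon\ell_r$, so its volume is at most $C\varepsilon^d|\Omega|$.

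*Corollary 3.* Fix $r\ge2$ and take any sequence of designs with $h\to0$.

(a) Along a subsequence, the sites $t_1,\dots,t_r$ converge and each $\phi_{rj}$ converges uniformly on every compact subset of $\Omega$ that avoids the points where two limiting sites coincide. The limits are $\beta$-Hölder on those subsets.

(b) Suppose that the designs are the initial segments of a single sequence $t_1,t_2,\dots$, each satisfying rule (2). Then each $\phi_{rj}$ converges uniformly on $\Omega$, at rate $O(h^\beta)$, to a $\beta$-Hölder function.

*Proof.* In part (a), once the sites converge, $q_r$ is eventually bounded below on each such subset. Inequality (13) gives asymptotic equicontinuity, and the Arzelà–Ascoli argument applies.

In part (b), $q_r$ is a fixed function that is bounded below. By equation (8), $\phi_{rj}(t_i)$ does not change when later sites are added. Comparing $x$ with its nearest site in the smaller design, inequality (13) shows that two versions of $\phi_{rj}$ differ by $O(h^\beta)$, where $h$ is the larger of the two fill distances. So the sequence is uniformly Cauchy, and inequality (13) passes to the limit. ∎

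We also obtain a scattered data version of the theorem of Ciesielski (1960), which characterizes Hölder functions by their Faber–Schauder coefficients. The residuals $e_r(f)$ are the detail coefficients of the transform without its update step.

*Corollary 4.* For a $K$-quasi-uniform design, $0<\nu\le\beta$ and any $f$,

$$
c\max_{r\ge2}\frac{|e_r(f)|}{q_r(t_r)^\nu}\ \le\ \max_{i\ne j}\frac{|f(t_i)-f(t_j)|}{|t_i-t_j|^\nu}\ \le\ C\max_{r\ge2}\frac{|e_r(f)|}{q_r(t_r)^\nu}.
$$

*Proof.* Note that $q_r(t_r)=\operatorname{dist}(t_r,S_{r-1})\le|\xi_r|$. Conversely $E|\xi_r|\le Cq_r(t_r)$. This follows from lemma 2 at resolved stages, and otherwise from lemma 1, since then $\ell_r<h\le Kq_r(t_r)$. Jensen's inequality now gives the first inequality.

Let $\Gamma$ be the maximum on the right. Equation (7) with $r=1$ says that $f(t_i)-f(t_1)=E\sum_{m\in\mathcal L_i\setminus\{1\}}e_m(f)$. Subtracting the same identity for $j$ gives $|f(t_i)-f(t_j)|\le\Gamma\,ET_\nu(i,j)$. Now use proposition 2 and $h\le K|t_i-t_j|$. ∎

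## 5. Stability

Bounds for single stages multiply, and so do not control a whole transform uniformly in $n$. Localization, smoothness and a vanishing integral together allow the usual almost orthogonality argument (see Meyer (1992)). We adapt it to allow for closely spaced sites.

*Theorem 3.* Let $K\ge1$ and $\mathcal R=\{r\ge2:\ell_r\ge h/K\}$. For every design, all update weights satisfying conditions (6) and all real $\theta_r$,

$$
\int_\Omega\Big(\sum_{r\in\mathcal R}\theta_r\psi_r\Big)^2\le C\sum_{r\in\mathcal R}\alpha_r\theta_r^2.
$$

For a $K$-quasi-uniform design, the sums may be taken over all $r\ge2$.

*Proof.* By equations (4) and (6),

$$
\psi_r=\Big(1-\sum_{j\in J_r}a_{rj}b_{rj}\Big)\phi_{rr}-\sum_{j\in J_r}b_{rj}\phi_{rj}.
$$

The absolute values of these coefficients sum to at most 2. For $r\in\mathcal R$, theorems 1 and 2 and inequality (5) therefore give

$$
|\psi_r(x)|\le C\exp(-c|x-t_r|/\ell_r),\qquad|\psi_r(x)-\psi_r(y)|\le C\{(|x-y|+h)/q_r(x)\}^\beta.
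$$

Let $r\in\mathcal O_k\cap\mathcal R$ and $s\in\mathcal O_l\cap\mathcal R$, where $k\le l$. Put $u=2^{k/d}$, $v=2^{l/d}$, $\eta=u/v$ and $g_{rs}=|\int\psi_r\psi_s|$. Then

$$
g_{rs}\le Cu^d\exp(-c|t_r-t_s|/v),\qquad g_{rs}\le Cu^d\{u/q_s(t_r)\}^\beta.\tag{14}
$$

The first bound uses only the decay of the two wavelets. For the second, replace $\psi_s(x)$ by $\psi_s(x)-\psi_s(t_r)$, which is allowed because $\int\psi_r=0$, and use $h\le Cu$.

Inequality (12), applied at the largest index of each of the two index sets, controls the number of their sites in any ball. With the first of bounds (14), it gives $\sum_sg_{rs}\le Cu^d$.

To sum over $r$ for fixed $s$, divide space into cubes of side $v$. Each cube contains at most $C\eta^{-d}$ of the sites $t_r$. At most $C$ sites of $S_s$ lie within distance $v$ of the cube, so at most $C\eta^{-d/2}$ of these $t_r$ lie within $\eta^{1/2}v$ of $S_s$. For them we use the first of bounds (14). The others have $q_s(t_r)\ge\eta^{1/2}v$, and the geometric mean of the two bounds gives

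$$
g_{rs}\le Cu^d\eta^{\beta/4}\exp(-c|t_r-t_s|/v).
$$

Summing over the cubes,

$$
\sum_rg_{rs}\le Cv^d(\eta^{d/2}+\eta^{\beta/4})\le Cv^d\eta^{\beta/4}.
$$

By Schur's test, the block $(g_{rs})$ has operator norm at most $C(uv)^{d/2}\eta^{\beta/8}$. So the $(k,l)$ block of the Gram matrix of the functions $\alpha_r^{-1/2}\psi_r$ has norm at most $C2^{-|k-l|\beta/(8d)}$. This is summable in $k-l$, which proves the inequality. The last assertion follows from remark 2. ∎

Thus, on these scales, any alteration of the wavelet coefficients changes the reconstruction by at most a constant times its size in the $\alpha$-weighted norm.

## 6. Two counterexamples

Neither the removal order nor the term $h$ in theorem 2 is incidental.

*Proposition 3.* Let $\Omega=[-1,1]^2$, and let $C$ and $\beta$ be any positive numbers.

(a) There are a square grid and a removal order, not subject to rule (2), for which inequality (13) fails.

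(b) There is a design, ordered by rule (2), for which inequality (13) fails if $h$ is replaced by 0.

*Proof.* Both parts use one calculation. Let $Q\ge2$ be an integer and $\varepsilon=1/Q$. In the presence of sites at $(0,0)$, $(\pm1,0)$ and $(0,Q)$, the site $(0,\varepsilon)$ has cell

$$
\varepsilon/2\le y\le(Q+\varepsilon)/2,\qquad|x|\le(1-\varepsilon^2)/2+\varepsilon y.
$$

This trapezium has parallel sides 1 and 2 and height $Q/2$, so its area is $3Q/4$. It is unchanged by further sites on the horizontal axis beyond $\pm1$, or on the vertical axis outside $[0,Q]$. When the site is removed, the origin can inherit only points with $|x|\le\frac12$. So the prediction weight of the origin is at most $\frac23$.

For part (a), put $v_k=(\varepsilon^k,0)$ for even $k$ and $v_k=(0,\varepsilon^k)$ for odd $k$. Take the design $\Omega\cap\varepsilon^m\mathbb Z^2$, labelled so that it begins

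$$
0,\ v_0,\ -v_0,\ v_1,\ -v_1,\ \dots,\ v_m,\ -v_m.
$$

After rescaling and a symmetry of the square, the calculation applies to each $\pm v_k$ with $k\ge2$. The line from $v_m$ reaches $S_5$ in at most $2m$ steps, each of which avoids the origin with conditional probability at least $\frac13$. Equation (8) holds for any order, and so

$$
\phi_{51}(0)-\phi_{51}(v_m)\ge9^{-m}.
$$

As $q_5(0)=\varepsilon$ and $|v_m|+h\le2\varepsilon^m$, inequality (13) would give $9^{-m}\le C(2\varepsilon^{m-1})^\beta$. This is false if $Q^\beta>9$ and $m$ is large.

For part (b), take the five sites $(0,0)$, $(\pm\varepsilon,0)$, $(0,1)$ and $(0,\varepsilon^2)$. The last has a cell of area $3\varepsilon/4$. The cell of the origin has area at least $\varepsilon$, and the other three areas stay bounded away from 0 as $\varepsilon\to0$. So for small $\varepsilon$ rule (2) makes $t_5=(0,\varepsilon^2)$. The stage 4 scaling function of the origin falls by at least $\frac13$ between 0 and $t_5$, whereas $|t_5|/q_4(0)=\varepsilon\to0$. ∎

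## 7. Conclusions and further questions

For natural neighbour prediction on a convex region, removing the smallest cell first takes the place of a homogeneity assumption. It controls the movement of weight between sites for every design. Above the fill distance it also gives round cells, localized and Hölder regular basis functions and a bounded reconstruction map.

Several questions remain. The exponent $\beta$ that our proof yields is very small, and we do not know its best value. The lower Riesz inequality depends on the dual functions, and hence on the particular update, and we have not addressed it. Local least squares prediction can have negative weights, so it has no random tree and would need a different argument. The tree-based transforms of Jansen *et al.* (2009) with inverse distance weights do have a random tree, and inequality (11) holds for them by the same proof. Their integrals are no longer volumes of convex cells, however, and it would be interesting to know what length their scale measures.
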